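# Dispersed Private Costs Lead No-Regret Learners to Bayes–Nash Equilibrium in Competitive Newsvendor Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when independent learners reach equilibrium in competitive newsvendor games with independent private costs. The existing explanation, strict monotonicity, has been proved for uniform demand, and its guarantees concern particular first-order methods. We show that cost dispersion gives a guarantee that depends on neither demand nor algorithm. Form a matrix from the normalized cost-density bounds and the square roots of the spillover rates. If its spectral radius is below one, then for any number of vendors and every joint demand distribution with finite mean, the vendors' regrets bound their squared distance from the Bayes–Nash equilibrium. All no-regret play is then near equilibrium in all but a vanishing fraction of periods. The same holds in the duopoly with perfect substitution, costs uniform between salvage value and price, and non-constant total demand. The threshold is sharp: above it, every strongly connected spillover network admits a market in which no-regret vendors all earn supra-competitive profits. Finally, under our convergence conditions and for demand with all moments finite, independent Proximal Policy Optimization with deep tanh networks approaches the equilibrium in the limit of large width, small plain gradient steps, and small exploration noise.

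## 1. Introduction

Stocking decisions are increasingly delegated to learning algorithms. When a customer who finds an empty shelf turns to a competitor, each algorithm changes the demand from which the others learn. Such a market may settle at an equilibrium, but it may also oscillate or drift toward outcomes that resemble collusion.

Köck, Pieroth & Bichler (2026) examine this question in the competitive newsvendor game. They prove that the duopoly with uniform demand and perfect substitution is strictly monotone. In their experiments, Proximal Policy Optimization (PPO) with neural policies finds the Bayes–Nash equilibrium (BNE) under both uniform and Gaussian demand. Their guarantees do not cover PPO, Gaussian demand, or larger markets.

Monotonicity cannot close all of these gaps. With Gaussian demand the game is not monotone. With uniform demand, vendors can have zero regret and never come near the equilibrium (both facts are verified in Appendix A).

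Our starting point is that private costs supply a different kind of structure. A vendor who changes the distribution of its stock must make some cost types order the wrong amount. If types are dispersed, it has to involve types that are far from indifferent, which is expensive. We compare this loss with the largest gain that rivals can draw from the resulting spillover. The comparison yields three results.

First, we prove an inequality between regret and distance to equilibrium. Let $\kappa_i$ be the bound on vendor $i$'s cost density, normalized so that the uniform prior between salvage value and price has $\kappa_i=1$. Let $a_{ji}$ be the spillover rate from $j$ to $i$. If the matrix $(\kappa_i\sqrt{a_{ji}})$ has spectral radius below one, a weighted sum of regrets dominates the squared distance from the BNE. Demand needs only a finite mean and may be correlated, discrete, or Gaussian. The BNE is then the only Bayesian coarse correlated equilibrium, so any combination of no-regret algorithms approaches it. We also cover the perfect-substitution duopoly with $\kappa_1=\kappa_2=1$, which lies exactly on the threshold, whenever total demand is not constant.

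Second, we show that the threshold is exact. For every strongly connected network and all bounds $\kappa_i\ge1$ with spectral radius above one, some market with independent smooth demands lets no-regret vendors all earn more than in equilibrium. In the symmetric duopoly, even gradient ascent on one-parameter policy classes that contain the BNE can end at such an outcome.

Third, we prove convergence for deep reinforcement learning. Under our dispersion conditions and for demand with all moments finite, independent PPO agents spend most iterations near the BNE. The result concerns wide networks of any fixed depth, trained with small plain gradient steps and small fixed exploration noise. It also holds in the uniform-demand model of Köck et al., with no dispersion assumption.

## 2. Related Literature

We first discuss inventory competition and then the learning results on which we build.

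### 2.1. Newsvendor Models

Parlar (1988) introduced the duopoly with stockout spillovers. Lippman & McCardle (1997) let firms split a common industry demand, which is a case of correlated demand in our model. We use the $n$-vendor spillover rule of Netessine & Rudi (2003). Güler et al. (2018) characterize equilibria with private costs.

Work on learning in these games concerns specific rules, such as that of Zeinalzadeh et al. (2012) for two firms that observe their total demand. Köck et al. (2026) cover methods for monotone variational inequalities under uniform demand and any finite prior. We restrict the prior instead, and we allow general demand and every no-regret algorithm.

### 2.2. Equilibrium Learning

No-regret play in Bayesian games approaches the set of Bayesian coarse correlated equilibria (Hartline et al., 2015). Coarse correlated equilibria can be collusive (Nadav & Piliouras, 2010; Nisan & Zerah, 2026). The closest uniqueness result is due to Ahunbay & Bichler (2025). For symmetric, differentiable, increasing strategies, they prove uniqueness in all-pay auctions and, under strictly concave priors, in first-price auctions. Like them, and like Even-Dar et al. (2009) for socially concave games, we bound a weighted sum of deviation gains. Our bound places no restriction on strategies. Where uniqueness fails, convergence has been studied for narrower classes of learners (Bichler et al., 2024; Bürgermeister et al., 2026).

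Several of our tools are known. Describing strategies by the distributions they induce goes back to Milgrom & Weber (1985), and Kumar et al. (2024) show that bidding is a concave problem in such coordinates. Private payoff noise is known to regularize best responses (Hofbauer & Sandholm, 2002) and to make equilibria unique (Mason & Valentinyi, 2010). The square root in our threshold comes from the scaling of the Cramér distance, as in distributional reinforcement learning (Rowland et al., 2018). Our analysis of PPO (Schulman et al., 2017) combines the last-layer argument of Daniely (2017) with the regret bound of Zinkevich (2003). Liu et al. (2019) analyze a single-agent neural variant of PPO.

## 3. The Competitive Newsvendor Model

This section extends the model of Köck et al. (2026) to many vendors, general demand, and continuous types.

### 3.1. Setup and Market Structure

Vendors $i=1,\dots,n$ simultaneously choose inventories $y_i\in K=[0,\bar y]$. The demand vector $x$ has an arbitrary law on $\mathbb R^n$ with finite mean. Negative values are allowed so that Gaussian demand is included.

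A fraction $a_{ji}\ge0$ of the unmet demand of vendor $j$ moves to vendor $i$, where $a_{jj}=0$ and $\sum_i a_{ji}\le1$. Vendor $i$ therefore faces the effective demand

$$D_i=x_i+\sum_j a_{ji}(x_j-y_j)^+ .$$

*Perfect substitution* refers to the duopoly with $a_{12}=a_{21}=1$.

### 3.2. Profit Structure and Economic Assumptions

With unit cost $c_i$, price $s_i$, salvage value $q_i<s_i$, and penalty $p_i\ge0$, realized profit is

$$\pi_i=-c_iy_i+s_i\min(y_i,D_i)-p_i(x_i-y_i)^++q_i(y_i-D_i)^+ .$$

Costs are private, mutually independent, and independent of demand. Unless stated otherwise, the prior $\mu_i$ of $c_i$ has compact support and a density bounded by $\eta_i$. We call

$$\kappa_i=(s_i-q_i)\eta_i$$

the *concentration* of the prior. Priors on $[q_i,s_i]$ have $\kappa_i\ge1$, and the uniform prior attains $\kappa_i=1$.

A strategy $\sigma_i$ maps the cost to a possibly random inventory $Y_i$, and vendors randomize independently. Under a profile $\sigma$, the marginal revenue of vendor $i$ at inventory level $z$ is

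$$\phi_i^\sigma(z)=q_i+p_i\,\mathbb P(x_i>z)+(s_i-q_i)\,\mathbb P_\sigma(D_i>z).$$

This function is nonincreasing and right-continuous, and it depends only on $\sigma_{-i}$. Integrating marginal profit and using independence gives the expected profit

$$U_i(\sigma)=U_i(0,\sigma_{-i})+\int_K\mathbb E\big[(\phi_i^\sigma(z)-c_i)\,\mathbf 1\{Y_i>z\}\big]\,dz. \tag{1}$$

For functions of $z$, the symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R)$.

### 3.3. Repeated Play

In period $t$, the vendors use a profile $\sigma^t$ determined by the history. Costs and demands are then drawn afresh. The regret of vendor $i$ is

$$\mathrm{Reg}_i(T)=\sup_{\sigma_i}\ \mathbb E\sum_{t=1}^T\big[U_i(\sigma_i,\sigma^t_{-i})-U_i(\sigma^t)\big].$$

Play has *no regret* if $\limsup_T\mathrm{Reg}_i(T)/T\le0$ for every $i$.

A *Bayesian coarse correlated equilibrium* (BCCE) is a lottery over profiles, independent of costs and demand, from which no vendor gains by committing to a fixed strategy. This is the ex-ante notion. Uniqueness for it implies uniqueness for the more demanding type-by-type notion.

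## 4. Bayes–Nash Equilibrium

A profile is a BNE if each strategy maximizes $U_i$ against the others. We identify strategies that agree for almost every cost.

**Theorem 4.1.** *The game has a pure BNE $y^*=(y_1^*(\cdot),\dots,y_n^*(\cdot))$.*

Köck et al. (2026) note that no closed-form BNE is known for this model, even for simple distributions. Uniform costs provide one.

**Theorem 4.2.** *Assume perfect substitution, $s_i=\bar y=1$, $p_i=q_i=0$, and independent demands and costs uniform on $[0,1]$. Let*

$$G(z)=\frac{\sin\frac12\,\cosh(z-\frac12)+\cosh\frac12\,\sin(z-\frac12)}{\sin\frac12\,\sinh\frac12+\cosh\frac12\,\cos\frac12}.$$

*Then $y_i^*(c)=G^{-1}(\min\{1-c,G(1)\})$ is the unique BNE.*

Both proofs are in Appendix B. Below capacity, the equilibrium stock has the same distribution as the effective demand. A fixed-point equation of this alternating kind also arises in carousel queues (Vlasiou et al., 2004).

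## 5. Regret and Distance to Equilibrium

Fix a pure BNE $y^*$. For a profile $\sigma$, define

$$\begin{aligned}
R_i(\sigma)&=U_i(y_i^*,\sigma_{-i})-U_i(\sigma),\\
\ell_i(\sigma_i)&=U_i(y^*)-U_i(\sigma_i,y_{-i}^*),\\
d_i(\sigma_i)&=\mathbb E\,|Y_i-y_i^*(c_i)|.
\end{aligned}$$

Here $R_i$ is the gain from switching to the equilibrium strategy against the actual rivals, and it may be negative. The loss $\ell_i\ge0$ is measured against equilibrium rivals. The distance $d_i$ compares the two policies type by type. We write $\rho(\cdot)$ for the spectral radius.

**Definition 5.1 (Dispersed costs).** Costs are *dispersed* if at least one of the following conditions holds.

- **(a)** $\rho(M)<1$, where $M_{ij}=\kappa_i\sqrt{a_{ji}}$.
- **(b)** Substitution is perfect and $\kappa_1\kappa_2(1-\chi)<1$. Here $S=x_1+x_2$, $S'$ is an independent copy of $S$, and
$$\chi=\mathbb E\Big[\Big(\frac{|S-S'|}{\bar y+|S-S'|}\Big)^2\Big].$$
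- **(c)** Demands are independent, with densities $f_i\in L^2$ and distribution functions $F_i$, and $\rho(M')<1$, where $M'_{ij}=2\kappa_ia_{ji}\|f_i\|\,\|(1-F_j)\mathbf 1_K\|$.

Condition (a) does not involve demand. In a symmetric duopoly with spillover rate $a$, it holds when costs are uniform on more than a fraction $\sqrt a$ of $[q,s]$. Condition (b) holds for uniform priors on $[q_i,s_i]$ whenever total demand is not constant, since then $\chi>0$. Condition (c) suits dense networks. With $\kappa_i=1$ and independent demands uniform on $[0,1]$, it holds for any number of vendors if each passes on less than $\sqrt3/2\approx0.87$ of its unmet demand.

**Theorem 5.2 (Regret controls distance).** *If costs are dispersed, there are weights $\lambda_i>0$ and a constant $r<1$ such that every profile $\sigma$ satisfies*

$$\sum_i\lambda_iR_i(\sigma)\ \ge\ (1-r)\sum_i\lambda_i\ell_i(\sigma_i)\ \ge\ \frac{1-r}{4\bar y}\sum_i\frac{\lambda_i}{\eta_i}\,d_i(\sigma_i)^2. \tag{2}$$

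*Under condition (a), $\lambda$ and $r$ do not depend on the demand distribution.*

Appendix C contains the proof. The idea is clearest under perfect substitution with $s_i-q_i=\kappa_i=1$. Let

$$u_i(z)=\mathbb P(Y_i>z)-\mathbb P(y_i^*(c_i)>z).$$

Moving the stock distribution by $u_i$ costs vendor $i$ at least $\frac12\|u_i\|^2$. The spillover terms of the two vendors integrate the same product over complementary half-lines. Adding everything up gives a perfect square:

$$R_1+R_2\ \ge\ \tfrac12\,\mathbb E\int_{\mathbb R}\big(u_1(z)+u_2(S-z)\big)^2dz .$$

**Corollary 5.3.** *If costs are dispersed, $y^*$ is the unique BNE and the unique BCCE. Every learning process satisfies*

$$\frac1T\sum_{t=1}^T\sum_i\mathbb E\,d_i(\sigma_i^t)^2\ \le\ \frac{C_0}{T}\sum_i\lambda_i\,\mathrm{Reg}_i(T),\qquad C_0=\frac{4\bar y\max_i(\eta_i/\lambda_i)}{1-r}. \tag{3}$$

*Under no-regret play, the expected fraction of periods with $\max_i d_i(\sigma_i^t)>\delta$ vanishes for every $\delta>0$. Expected average profits converge to their equilibrium values.*

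The corollary concerns the policies actually played, which is stronger than convergence of their time average. Vendors may use different algorithms and different feedback. Only the regret against $y_i^*$ enters the proof. A regret guarantee against a policy class that comes within distance $\delta$ of $y_i^*$ therefore adds only $O(\delta)$ to (3).

**Remark 5.4 (Finite types).** Suppose only that $\mu_i(I)\le\eta_i|I|+\zeta$ for every interval $I$, with bounds $\eta_i$ satisfying Definition 5.1. Then (3) holds for every pure BNE with an additional term $O(\zeta)$. An even $k$-point discretization of a uniform prior has $\zeta=1/k$.

## 6. Sharpness of the Threshold

Condition (a) asks for substantial dispersion. The next theorem shows that its threshold cannot be raised.

**Theorem 6.1.** *Let $s_i=1$, $p_i=q_i=0$, and $\bar y\ge2$. Suppose that the spillover matrix is irreducible and that the numbers $\kappa_i\ge1$ satisfy $\rho(M)>1$.*

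1. *There are priors on $[0,1]$ with densities at most $\kappa_i$, and independent bounded demands with smooth densities, for which some BCCE gives every vendor strictly more profit than every BNE. A no-regret sequence of play attains these profits.*
2. *In the symmetric duopoly, the market can be chosen so that there are also one-parameter affine policy classes containing a BNE with the following property. From an open set of initial points, independent projected gradient ascent with any constant step size reaches a non-equilibrium profile with higher profits for both vendors.*
3. *Under perfect substitution, let the common prior be uniform on any proper subinterval of $[0,1]$ centered at $\frac12$. Then the BCCE is not unique for some correlated demand.*

The constructions are in Appendix D. In parts 1 and 2, high-cost types understock, which costs them little because their margins are thin. Low-cost types overstock to collect the customers whom rivals turn away. Above the threshold, this exchange benefits every vendor ex ante.

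## 7. Deep Reinforcement Learning

We now apply Theorem 5.2 to agents that observe only their own costs and realized profits.

### 7.1. The Learning Algorithm

We omit the vendor index. Each vendor has a network with $H\ge1$ hidden layers of width $m$:

$$h^1=\tanh(W^1c+b^1),\qquad h^l=\tanh\big(W^lh^{l-1}/\sqrt m+b^l\big),\qquad N_\theta(c)=\langle w,h^H\rangle/\sqrt m .$$

Hidden weights and biases start as independent standard Gaussians, and $w$ starts at zero. All parameters $\theta$ are trained.

In iteration $t$, the vendors play $B$ independent markets. In each of them, a vendor draws $\tilde Y=N_{\theta_t}(c)+\tau\xi$ with $\xi\sim\mathcal N(0,1)$ and stocks the projection $Y$ of $\tilde Y$ onto $K$. It records the advantage

$$A=\pi-L\big[\operatorname{dist}(\tilde Y,K)-\operatorname{dist}(N_{\theta_t}(c),K)\big]-V_t(c).$$

The constant $L$ bounds all marginal profits in absolute value, so the middle term discourages infeasible actions. The critic $V_t$ is any function fitted on earlier iterations and bounded by a fixed constant.

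The vendor then takes $J$ gradient ascent steps of size $\gamma$ on the clipped objective

$$\frac1B\sum_{k=1}^B\min\big\{Q_k(\theta)A_k,\ \operatorname{clip}(Q_k(\theta),1-\epsilon,1+\epsilon)A_k\big\},$$

where $Q_k(\theta)$ is the likelihood ratio of $\tilde Y_k$ under $\theta$ and $\theta_t$.

### 7.2. Convergence

**Theorem 7.1.** *Fix $H,B,J\ge1$ and $\epsilon,\tau>0$, and let all vendors run $T$ iterations with $\gamma=T^{-2/3}$. Put*

$$\mathcal D(\tau)=\limsup_{T\to\infty}\ \limsup_{m\to\infty}\ \frac1T\sum_{t=1}^T\sum_i\mathbb E\,d_i(\sigma_i^t)^2 .$$

1. *If costs are dispersed and demand has finite moments of all orders, then $\mathcal D(\tau)\le C_0L\tau\sum_i\lambda_i$.*
2. *Consider the model of Köck et al. (2026): perfect substitution, independent demands uniform on $K=[0,1]$, common $s,p,q$, and arbitrary finite priors on $(q,s)$. Then $\mathcal D(\tau)\to0$ as $\tau\to0$.*

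The proof is in Appendix E. In this regime the hidden features move little, and clipping is inactive with high probability. The theorem does not cover Adam, advantage normalization, or a learned variance. It also leaves open the experiments of Köck et al. that combine Gaussian demand with only two cost types.

## 8. Conclusion

Private cost information can make inventory competition learnable. When $\rho(M)<1$, all no-regret play approaches the BNE for every demand distribution with finite mean. When $\rho(M)>1$ on a strongly connected network, some markets admit no-regret play with supra-competitive profits. Because the positive result needs only a regret bound, it extends to neural policy optimization in the wide-network, small-step regime.

We settled the boundary $\rho(M)=1$ only for perfect substitution with non-constant total demand. Whether fully expressive neural learners can fail under concentrated priors remains open.

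## Impact Statement

This work is theoretical. Its threshold may help to assess when independent inventory algorithms can sustain supra-competitive outcomes.

## References

Ahunbay, M. Ş. and Bichler, M. On the uniqueness of Bayesian coarse correlated equilibria in standard first-price and all-pay auctions. *SODA*, 2025.

Bichler, M., Durmann, J., and Oberlechner, M. Online optimization algorithms in repeated price competition: Equilibrium learning and algorithmic collusion. arXiv:2412.15707, 2024.

Bürgermeister, J., Durmann, J., Bichler, M., Ahunbay, M. Ş., Pradelski, B., and Scarsini, M. Simultaneous gradient learning in first-price auctions. arXiv:2610.38487, 2026.

Daniely, A. SGD learns the conjugate kernel class of the network. *NeurIPS*, 2017.

Even-Dar, E., Mansour, Y., and Nadav, U. On the convergence of regret minimization dynamics in concave games. *STOC*, 2009.

Güler, K., Körpeoğlu, E., and Şen, A. Newsvendor competition under asymmetric cost information. *European Journal of Operational Research*, 2018.

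Hartline, J., Syrgkanis, V., and Tardos, É. No-regret learning in Bayesian games. *NeurIPS*, 2015.

Hofbauer, J. and Sandholm, W. H. On the global convergence of stochastic fictitious play. *Econometrica*, 2002.

Köck, K., Pieroth, F. R., and Bichler, M. Deep reinforcement learning finds Bayes–Nash equilibrium in competitive newsvendor problems. *ICML*, 2026.

Kumar, R., Schneider, J., and Sivan, B. Strategically-robust learning algorithms for bidding in first-price auctions. *EC*, 2024.

Lippman, S. A. and McCardle, K. F. The competitive newsboy. *Operations Research*, 1997.

Liu, B., Cai, Q., Yang, Z., and Wang, Z. Neural proximal/trust region policy optimization attains globally optimal policy. *NeurIPS*, 2019.

Mason, R. and Valentinyi, Á. The existence and uniqueness of monotone pure strategy equilibrium in Bayesian games. Working paper, 2010.

Milgrom, P. R. and Weber, R. J. Distributional strategies for games with incomplete information. *Mathematics of Operations Research*, 1985.

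Nadav, U. and Piliouras, G. No regret learning in oligopolies: Cournot vs. Bertrand. *SAGT*, 2010.

Netessine, S. and Rudi, N. Centralized and competitive inventory models with demand substitution. *Operations Research*, 2003.

Nisan, N. and Zerah, E. Domination-avoiding learning agents cannot collude. arXiv:2606.01275, 2026.

Parlar, M. Game theoretic analysis of the substitutable product inventory problem with random demands. *Naval Research Logistics*, 1988.

Rowland, M., Bellemare, M. G., Dabney, W., Munos, R., and Teh, Y. W. An analysis of categorical distributional reinforcement learning. *AISTATS*, 2018.

Schulman, J., Wolski, F., Dhariwal, P., Radford, A., and Klimov, O. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

Vlasiou, M., Adan, I. J. B. F., and Wessels, J. A Lindley-type equation arising from a carousel problem. *Journal of Applied Probability*, 2004.

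Zeinalzadeh, A., Alptekinoğlu, A., and Arslan, G. Learning in infinite-horizon inventory competition with total demand observations. *American Control Conference*, 2012.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A. Limits of Monotonicity

Both examples have complete information, perfect substitution, $s=1$, and $p=q=0$.

**Gaussian demand is not monotone.** Let demands be i.i.d. Gaussian, and measure inventories in standard deviations from the mean. Up to a constant, the negative marginal profit of vendor $i$ is $\mathbb P(x_i\le y_i,\ x_1+x_2\le y_1+y_2)$. At $y=(2,-2)$, the Jacobian of this map is

$$\begin{pmatrix}\varphi(2)\Phi(-2)+h_+&h_+\\ h_-&\varphi(2)\Phi(2)+h_-\end{pmatrix}\approx\begin{pmatrix}0.2827&0.2814\\0.0007&0.0534\end{pmatrix},\qquad h_\pm=\frac{\Phi(\pm2\sqrt2)}{2\sqrt\pi},$$

where $\varphi$ and $\Phi$ are the standard normal density and distribution function. The quadratic form at $(1,-2)$ is below $-0.06$. Monotonicity thus fails on every action set with this profile in its interior.

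**Strict monotonicity does not force no-regret play to converge.** Let demands be independent and uniform on $[0,1]$, and let $c=5/6$. For $y_1+y_2\le1$, vendor $i$ earns $y_i/6-y_i^2y_j/2-y_i^3/6$. The equilibrium is $(1/3,1/3)$.

Alternating between $(2/3,0)$ and $(0,2/3)$ gives each vendor the average profit $5/162$. A fixed stock $y\le1/3$ earns $(y-y^2-y^3)/6$, which has value $5/162$ and derivative zero at $y=1/3$. Profit is concave and continuously differentiable in own stock, so no fixed stock does better.

## B. Bayes–Nash Equilibrium

We begin with an estimate that is also used in Appendix C.

**Lemma B.1 (Spillover bound).** *For two profiles $\sigma,\sigma'$, let*

$$u_j(z)=\mathbb P_\sigma(Y_j>z)-\mathbb P_{\sigma'}(Y_j>z),\qquad \Delta_i^x(z)=\mathbb P_\sigma(D_i>z\mid x)-\mathbb P_{\sigma'}(D_i>z\mid x).$$

*Then $\Delta_i^x$ vanishes on $(-\infty,x_i)$, and*

$$\|\Delta_i^x\|\le\sum_j\sqrt{a_{ji}}\ \|u_j\mathbf 1_{(-\infty,x_j)}\|.$$

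*Proof.* The first claim follows from $D_i\ge x_i$. For the second, we switch strategies one vendor at a time. By the triangle inequality, we may assume that only vendor $j$ switches and that $a=a_{ji}>0$.

Given $x$, write $D_i=Z+V$ with $Z=a(x_j-Y_j)^+$. The variable $V$ is independent of $Z$ and has the same law under both profiles. For $z\ge0$ we have $\mathbb P(Z>z)=\mathbb P(Y_j<x_j-z/a)$. The two survival functions of $Z$ therefore differ, almost everywhere, by

$$e(z)=-u_j(x_j-z/a)\,\mathbf 1\{z\ge0\}. \tag{4}$$

A change of variables gives $\|e\|=\sqrt a\,\|u_j\mathbf 1_{(-\infty,x_j)}\|$. Since $\Delta_i^x=\mathbb E[e(\cdot-V)]$ is an average of translates of $e$, its norm is at most $\|e\|$. ∎

*Proof of Theorem 4.1.* Let $\mathcal G$ be the set of nonincreasing functions from $K$ to $[0,1]$. It is convex, and it is compact in $L^2(K)$ by Helly's selection theorem. Each element agrees almost everywhere with the survival function of a law on $K$.

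A point of $\mathcal G^n$ determines the marginal revenues $\phi_i$. Map it to the functions $z\mapsto\mu_i(\{c<\phi_i(z)\})$, which again lie in $\mathcal G$. This map is continuous by Lemma B.1 and the density bound. Schauder's theorem provides a fixed point.

At the fixed point, let $y_i^*(c)$ be the length of $\{z\in K:\phi_i(z)>c\}$. By (1), this is a best response. For $0\le z<\bar y$, we have $y_i^*(c)>z$ exactly when $\phi_i(z)>c$. Hence $y^*$ induces the fixed-point distributions and is a BNE. ∎

*Proof of Theorem 4.2.* Direct computation gives $G(0)=0$, $G'(1)=1$, and $G''(z)=G(1-z)$. Moreover, $G'>0$ on $[0,1]$ and $G(1)\approx0.872<1$.

If the rival uses the stated strategy, its stock has distribution function $G$ on $[0,1)$. For $z\in[0,1]$, its spillover $Z$ satisfies

$$\mathbb P(Z>z)=\int_0^{1-z}G(v)\,dv=\int_z^1G''(v)\,dv=1-G'(z).$$

It follows that $\mathbb P(D_i\le z)=\int_0^z\mathbb P(Z\le v)\,dv=G(z)$. Marginal profit is $1-G(z)-c$, so the stated strategy is a best response. Uniqueness follows from Corollary 5.3 under condition (b). ∎

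## C. Regret and Distance to Equilibrium

*Proof of Theorem 5.2.* Define $u_i$ and $\Delta_i^x$ as in Lemma B.1 with $\sigma'=y^*$. Each $u_i$ vanishes outside $K$. By (1),

$$R_i=\ell_i-\langle\phi_i^\sigma-\phi_i^{y^*},u_i\rangle=\ell_i-(s_i-q_i)\,\mathbb E\langle\Delta_i^x,u_i\rangle. \tag{5}$$

Lemma C.1 below shows that

$$\|u_i\|^2\le2\eta_i\ell_i,\qquad d_i^2\le4\eta_i\bar y\,\ell_i. \tag{6}$$

The second bound gives the second inequality in (2). For the first, it suffices to prove

$$\Gamma:=\sum_i\lambda_i(s_i-q_i)\,\mathbb E\langle\Delta_i^x,u_i\rangle\ \le\ r\sum_i\lambda_i\ell_i. \tag{7}$$

**Case (a): General networks.** Choose $r\in(\rho(M),1)$, take weights $\omega$ from Lemma C.2, and set $\lambda_i=\omega_i\eta_i$. For fixed $x$, put

$$\alpha_i=\|u_i\mathbf 1_{[x_i,\infty)}\|,\qquad\beta_i=\|u_i\mathbf 1_{(-\infty,x_i)}\|,$$

so that $\alpha_i^2+\beta_i^2=\|u_i\|^2$. Lemma B.1 gives $\kappa_i\langle\Delta_i^x,u_i\rangle\le\alpha_i(M\beta)_i$. Therefore

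$$\sum_i\omega_i\kappa_i\langle\Delta_i^x,u_i\rangle\le\|\alpha\|_\omega\|M\beta\|_\omega\le r\|\alpha\|_\omega\|\beta\|_\omega\le\frac r2\sum_i\omega_i\|u_i\|^2 .$$

Taking expectations and applying (6) proves (7).

**Case (b): Perfect substitution.** Set $\lambda_i=1/(s_i-q_i)$. By (4), $\Delta_i^x(z)=-u_j(S-z)\mathbf 1\{z\ge x_i\}$ almost everywhere. Substituting $z\mapsto S-z$ in the term of vendor 2 yields

$$\Gamma=-\mathbb E\Big[\int_{x_1}^\infty u_1(z)u_2(S-z)\,dz+\int_{-\infty}^{x_1}u_1(z)u_2(S-z)\,dz\Big]=-\langle u_1,\mathbb E\,u_2(S-\cdot)\rangle .$$

For $h\ne0$, let $k=\lceil\bar y/|h|\rceil\le(\bar y+|h|)/|h|$. The functions $u_2$ and $u_2(\cdot+kh)$ have essentially disjoint supports. Hence

$$\sqrt2\,\|u_2\|=\|u_2-u_2(\cdot+kh)\|\le k\,\|u_2-u_2(\cdot+h)\|.$$

Applying this with $h=S-S'$ gives

$$\|\mathbb E\,u_2(S-\cdot)\|^2=\|u_2\|^2-\tfrac12\mathbb E\|u_2(S-\cdot)-u_2(S'-\cdot)\|^2\le(1-\chi)\|u_2\|^2 .$$

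By (6), $\|u_i\|^2\le2\kappa_i\lambda_i\ell_i$. With $r=\sqrt{\kappa_1\kappa_2(1-\chi)}$, we conclude that

$$\Gamma\le2r\sqrt{\lambda_1\ell_1\lambda_2\ell_2}\le r(\lambda_1\ell_1+\lambda_2\ell_2).$$

**Case (c): Independent smooth demands.** Couple each $Y_j$ comonotonically with a variable $Y_j^*$ distributed as $y_j^*(c_j)$, independently across vendors and of demand. Let $Z$ and $Z^*$ be the resulting total spillovers to vendor $i$. Then

$$\mathbb E|Z-Z^*|\le\sum_ja_{ji}\int_K(1-F_j)|u_j|\,dz\le\sum_ja_{ji}\|(1-F_j)\mathbf 1_K\|\,\|u_j\|.$$

Both spillovers are independent of $x_i$, so $\mathbb E\Delta_i^x=\mathbb E[F_i(\cdot-Z^*)-F_i(\cdot-Z)]$. By Minkowski's inequality, this function has norm at most $\|f_i\|\,\mathbb E|Z-Z^*|$. Thus

$$\kappa_i\,\mathbb E\langle\Delta_i^x,u_i\rangle\le\tfrac12\|u_i\|\sum_jM'_{ij}\|u_j\|.$$

Apply Lemma C.2 to $M'$ with $r\in(\rho(M'),1)$, and set $\lambda_i=\omega_i\eta_i$. This gives $\Gamma\le\frac r2\sum_i\omega_i\|u_i\|^2$, and (7) follows from (6). ∎

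It remains to prove the two lemmas used above.

**Lemma C.1 (Cost of moving the stock distribution).** *Every strategy satisfies (6).*

*Proof.* Drop the index and write $\phi=\phi^{y^*}$. For $0\le z<\bar y$, consider the events

$$E_+=\{y^*(c)\le z<Y\},\qquad E_-=\{Y\le z<y^*(c)\},$$

with probabilities $P_\pm(z)$. Then $u=P_+-P_-$ and $d=\int_K(P_++P_-)\,dz$.

Since $y^*$ is a best response, almost surely $c\ge\phi(z)$ on $E_+$ and $c\le\phi(z)$ on $E_-$. Equation (1) therefore gives

$$\ell=\int_K\mathbb E\big[|c-\phi(z)|\,(\mathbf 1_{E_+}+\mathbf 1_{E_-})\big]\,dz .$$

On either side of $\phi(z)$, the costs within distance $v$ have probability at most $\eta v$. Hence

$$\mathbb E\big[|c-\phi(z)|\,\mathbf 1_{E_\pm}\big]\ge\int_0^\infty(P_\pm-\eta v)^+\,dv=\frac{P_\pm^2}{2\eta}. \tag{8}$$

The first bound in (6) follows from $P_+^2+P_-^2\ge u^2$. The second follows from $P_+^2+P_-^2\ge\frac12(P_++P_-)^2$ and the Cauchy–Schwarz inequality. ∎

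**Lemma C.2 (Schur test).** *Let $M$ be a nonnegative matrix and $r>\rho(M)$. There are $\omega_i>0$ such that $\|M\beta\|_\omega\le r\|\beta\|_\omega$ for all $\beta$, where $\|\beta\|_\omega^2=\sum_i\omega_i\beta_i^2$.*

*Proof.* By the Neumann series, $v=(rI-M)^{-1}\mathbf 1$ and $v'=(rI-M^\top)^{-1}\mathbf 1$ are positive. They satisfy $Mv\le rv$ and $M^\top v'\le rv'$. Set $\omega_i=v_i'/v_i$. By Cauchy–Schwarz, $(M\beta)_i^2\le(Mv)_i\sum_jM_{ij}\beta_j^2/v_j$. Summing gives

$$\|M\beta\|_\omega^2\le r\sum_j(M^\top v')_j\,\beta_j^2/v_j\le r^2\|\beta\|_\omega^2.\qquad∎$$

*Proof of Corollary 5.3.* In a BCCE, $\mathbb E R_i\le0$ for all $i$. By (2), all $d_i$ vanish almost surely. Every BNE is a BCCE, so both are unique.

For (3), sum (2) over periods and use $\mathbb E\sum_tR_i(\sigma^t)\le\mathrm{Reg}_i(T)$. The remaining claims follow from Markov's inequality and the Lipschitz continuity of profits in the inventories. ∎

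*Proof of Remark 5.4.* The lower bound in (8) becomes

$$\int_0^\infty(P_\pm-\zeta-\eta v)^+\,dv\ge\frac{P_\pm^2-2\zeta P_\pm}{2\eta}.$$

Since $P_++P_-\le1$, the bounds (6) hold with $\ell_i+\zeta\bar y/\eta_i$ in place of $\ell_i$. Add $\zeta\bar y/\eta_i$ to both sides of (5) and repeat the argument. ∎

## D. Sharpness of the Threshold

We first show how to turn a profile with negative regrets into a BCCE.

**Lemma D.1.** *Let $y^*$ be a pure BNE, and let $y'$ satisfy $R_i(y')<0$ for all $i$. For small $\delta>0$, the lottery that plays $y'$ with probability $\delta$ and $y^*$ otherwise is a BCCE. Every deviation from it loses at least a fixed positive amount.*

*Proof.* By (5) and (6), the gain from deviating to $\sigma_i$ is

$$-\ell_i(\sigma_i)+\delta\langle\phi_i^{y'}-\phi_i^{y^*},u_i\rangle+\delta R_i(y')\ \le\ \frac{\eta_i\delta^2}{2}\|\phi_i^{y'}-\phi_i^{y^*}\|^2+\delta R_i(y').$$

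The right side does not depend on $\sigma_i$ and is negative for small $\delta$. ∎

*Proof of Theorem 6.1.* In parts 1 and 2, let $\mu_i$ have density $\kappa_i$ on $[0,\frac1{2\kappa_i}]\cup[1-\frac1{2\kappa_i},1]$. For $P\le\frac12$, the integral of $c$ over the cheapest types of mass $P$ is $P^2/(2\kappa_i)$. The integral of $1-c$ over the most expensive types of mass $P$ has the same value.

Suppose all demands lie in $[1-\nu,1+\nu]$. In any BNE, almost every type stocks at least $1-\nu$, because marginal profit below that level is $1-c>0$. Then $D_i\le1+2n\nu$, and so

$$|Y_i-1|\le2n\nu\quad\text{almost surely in every BNE.} \tag{9}$$

**Part 1.** We start with $\nu=0$, where $y^*\equiv1$. This strategy earns the same profit against all rivals. Hence $U_i(y')-U_i(y^*)=-R_i(y')$ for every profile $y'$.

Let $\rho=\rho(M)$, let $v>0$ be a Perron vector of $M$, and let $a_0$ be the smallest positive spillover rate. For $0<z_0<a_0$ and small $\varepsilon>0$, define on $[0,1)$

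$$g(z)=\max(z,z_0)^{-1/2},\qquad P_i(z)=\varepsilon v_ig(z)\le\tfrac12 .$$

Let $y_i'$ be a nonincreasing strategy with values in $[0,1+a_0]$ such that

$$\mathbb P(y_i'<1-z)=P_i(z)\quad(0\le z<1),\qquad\mathbb P(y_i'>1+z)=P_i(z)\quad(0\le z<a_0).$$

For $z<a_0\le a\le1$ we have $g(z/a)\ge\sqrt a\,g(z)$. The spillover to vendor $i$ exceeds $z$ as soon as one rival's contribution does. By independence and Bonferroni's inequality, for $0\le z<a_0$,

$$\phi_i^{y'}(1+z)\ge\sum_{j:\,a_{ji}>0}P_j(z/a_{ji})-O(\varepsilon^2)\ge\frac{\rho}{\kappa_i}P_i(z)-O(\varepsilon^2).$$

For fixed $z_0$, the error is uniform in $z$. Below level one, marginal revenue equals one. Equation (1) now gives

$$\begin{aligned}
-R_i(y')&=\int_0^{a_0}\Big(P_i(z)\,\phi_i^{y'}(1+z)-\frac{P_i(z)^2}{2\kappa_i}\Big)dz-\int_0^1\frac{P_i(z)^2}{2\kappa_i}\,dz\\
&\ge\frac{\varepsilon^2v_i^2}{\kappa_i}\Big[(\rho-1)\Big(1+\log\frac{a_0}{z_0}\Big)-\frac12\log\frac1{a_0}\Big]-O(\varepsilon^3).
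\end{aligned}$$

Since $\rho>1$, this is positive for all $i$ if we choose first $z_0$ and then $\varepsilon$ small. Lemma D.1 provides a BCCE with rational $\delta$ in which every vendor earns more than $U_i(y^*)$.

Keep this lottery and replace demand by independent variables with smooth densities supported in $[1-\nu,1+\nu]$. All profits change by $O(\nu)$, uniformly over strategies. By (9), all BNE profits stay within $O(\nu)$ of their former values. For small $\nu$, the lottery remains a BCCE that is strictly better for every vendor than every BNE. Playing its two profiles periodically with the corresponding frequencies gives no-regret play.

**Part 2.** Here $a\kappa^2>1$. Choose $b\in(\kappa^{-2},a)$ and put $P=1/(2\kappa)$. Use the smooth demands from part 1 and a pure BNE $y^*$, so that $|y_i^*-1|\le4\nu$. Define

$$\hat y_i(c)=\begin{cases}1+b,&c\le P,\\ 0,&c\ge1-P/\kappa,\\ y_i^*(c),&\text{otherwise.}\end{cases}$$

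The policy class is $y_i^{\theta_i}=(1-\theta_i)y_i^*+\theta_i\hat y_i$ with $\theta_i\in[0,1]$. The policy gradient is

$$\partial_{\theta_i}U_i=\mathbb E\big[(\phi_i(y_i^{\theta_i}(c))-c)\,(\hat y_i(c)-y_i^*(c))\big].$$

The rival's cost is at least $1-P/\kappa$ with probability $P$. Since $b<a$, there is $\theta_0<1$ such that $D_i>1+b$ on this event, for all $\theta\in[\theta_0,1]^2$ and all small $\nu$. Hence $\phi_i\ge P$ on $[0,1+b]$. Using also $\phi_i\le1$, we obtain

$$\partial_{\theta_i}U_i\ge(b-4\nu)\frac{\kappa P^2}{2}-(1+4\nu)\frac{P^2}{2\kappa}.$$

Because $b\kappa^2>1$, this exceeds a fixed positive constant for all small $\nu$. Projected gradient ascent started in $[\theta_0,1]^2$ therefore reaches $(1,1)$ and stays there.

By (9), $\hat y$ is not a BNE. By concavity in $\theta_i$, the difference $U_i(\hat y)-U_i(y_i^*,\hat y_j)$ is at least the same positive constant. Since $U_i(y_i^*,\hat y_j)=U_i(y^*)+O(\nu)$, both vendors earn more than in equilibrium.

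**Part 3.** Let the prior have density $\kappa>1$, and let $x$ equal $(1,0)$ or $(0,1)$ with equal probability. Then $\phi_i(z)=\frac12+\frac12\mathbb P(Y_j<1-z)$ on $[0,1)$, and $\phi_i=0$ from level one onward.

Let both vendors stock one unit if $c<c^*$ and nothing otherwise, where $c^*=\frac12+\frac1{2(2+\kappa)}$. This cutoff lies in the interior of the support. It makes $\phi_i=c^*$ on $[0,1)$, so the profile is a BNE.

Raise one vendor's cutoff and lower the other's by a small $\varepsilon/\kappa$. By (5), the new profile has $R_1=R_2=\varepsilon^2/(2\kappa)-\varepsilon^2/2<0$. Lemma D.1 gives a second BCCE. ∎

## E. Convergence of PPO

Write $\mathbb E_t$ for expectation given the history before iteration $t$, including the initialization. Define the linearized regret

$$\Lambda_{i,t}=\mathbb E_t\big[(\phi_i^{\sigma^t}(Y_i)-c_i)(y_i^*(c_i)-Y_i)\big].$$

**Lemma E.1.** *Let $\mu_i$ be any compactly supported prior, and let $x_i$ have finite moments of all orders. Uniformly over the rivals' learning rules,*

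$$\limsup_{T\to\infty}\ \limsup_{m\to\infty}\ \frac1T\sum_{t=1}^T\mathbb E\,\Lambda_{i,t}\le L\tau .$$

*Proof of Theorem 7.1.* Profit is concave in own stock, so $R_i(\sigma^t)\le\Lambda_{i,t}$. Part 1 follows from (2) and Lemma E.1.

For part 2, let $I(y,c)$ be the vector of marginal profits. Theorem 6.1 of Köck et al. (2026) states that $\langle I(y,c)-I(y',c),y'-y\rangle>0$ for distinct $y,y'\in[0,1]^2$. This expression is continuous and does not depend on $c$. By compactness, it is at least some $\zeta_\delta>0$ whenever $\|y-y'\|_1\ge\delta$.

Independence of types and the equilibrium first-order conditions give

$$\sum_i\Lambda_{i,t}\ge\mathbb E_t\langle I(Y,c)-I(y^*(c),c),\,y^*(c)-Y\rangle .$$

Hence $\sum_id_i(\sigma_i^t)\le\delta+2\zeta_\delta^{-1}\sum_i\Lambda_{i,t}$. Since $d_i\le1$, Lemma E.1 yields $\mathcal D(\tau)\le\delta+4L\tau/\zeta_\delta$ for every $\delta>0$. ∎

*Proof of Lemma E.1.* Drop the vendor index and fix $\delta>0$. Let $\Psi_\theta=h^H/\sqrt m$, so that $\|\Psi_\theta(c)\|\le1$, and let $\Psi_0$ be its initial value. Constants below may depend on $\delta$ and the fixed parameters, but not on $T$, $m$, or the rivals.

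**Step 1: The initial features approximate $y^*$.** Put $\Sigma_1(c,c')=cc'+1$. Recursively, let $X_l$ be a centered Gaussian process with covariance $\Sigma_l$, and set

$$k_l(c,c')=\mathbb E[\tanh X_l(c)\tanh X_l(c')],\qquad\Sigma_{l+1}=k_l+1 .$$

Given the previous layer, the neurons of a layer are i.i.d. and bounded. By induction, $\langle\Psi_0(c),\Psi_0(c')\rangle\to k_H(c,c')$ in probability as $m\to\infty$.

We claim that a finite signed measure $\vartheta$ on the support of $\mu$ with $\iint k_l\,d\vartheta\,d\vartheta=0$ is zero. The hypothesis means that $\int\tanh X_l\,d\vartheta=0$ almost surely.

- For $l=1$, continuity gives $\int\tanh(vc+b)\,d\vartheta(c)=0$ for all $v,b$. Taking $b=-vc_0$ and $v\to\infty$ gives $\int\operatorname{sign}(c-c_0)\,d\vartheta(c)=0$ for all $c_0$, so $\vartheta=0$.
- For $l>1$, multiply by $X_l(c')$ and take expectations. Gaussian integration by parts gives $\int\Sigma_l(c,c')\,d\tilde\vartheta(c)=0$, where $d\tilde\vartheta=\mathbb E[\tanh'X_l(c)]\,d\vartheta$. Thus $\iint(k_{l-1}+1)\,d\tilde\vartheta\,d\tilde\vartheta=0$. Both summands are nonnegative, so $\tilde\vartheta=0$ by induction. Since $\tanh'>0$, also $\vartheta=0$.

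By the Hahn–Banach theorem, the functions $k_H(\cdot,c')$ span a dense subspace of the continuous functions on the support, and hence of $L^1(\mu)$. Choose a finite sum $\sum_j\beta_jk_H(\cdot,c_j)$ within $\delta$ of $y^*$, and put $w^\circ=\sum_j\beta_j\Psi_0(c_j)$. Then $\|w^\circ\|=O(1)$, and bounded convergence gives

$$\limsup_{m\to\infty}\ \mathbb E\,\|y^*-\langle w^\circ,\Psi_0\rangle\|_{L^1(\mu)}\le\delta. \tag{10}$$

**Step 2: The features move little.** An $m\times m$ standard Gaussian matrix has operator norm at most $3\sqrt m$ with probability at least $1-2e^{-m/2}$ (Vershynin, 2012, Corollary 5.35). Suppose this bound holds for all initial $W^l$ with $l\ge2$, and let $m\ge T^2$.

On the parameter ball of radius $T$ around the initialization, these operator norms are at most $4\sqrt m$. The chain rule gives

$$\|dh^1\|\le(1+|c|)\|d\theta\|,\qquad\|dh^l\|\le2\|d\theta\|+4\|dh^{l-1}\|.$$

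So $\Psi_\theta(c)$ is $O(m^{-1/2})$-Lipschitz in $\theta$ on the ball. For $m$ large in terms of $T$, it follows that throughout the ball

$$\|\Psi_\theta(c)-\Psi_0(c)\|\le1/T,\qquad\|\nabla_\theta N_\theta(c)\|\le2. \tag{11}$$

**Step 3: One PPO iteration.** Put $\Xi=T^{1/50}$. Let $\mathcal E$ be the event that the initial operator-norm bounds hold and that $|\xi|,|A|\le\Xi$ for all $TB$ samples. Since $|A|=O(1+|x_i|+|\xi|)$, Markov's inequality for the hundredth moment gives $\mathbb P(\mathcal E^c)=O(1/T)+O(e^{-m/2})$.

Write $\Delta_k=N_\theta(c_k)-N_{\theta_t}(c_k)$, so that $Q_k=\exp(\xi_k\Delta_k/\tau-\Delta_k^2/(2\tau^2))$. When clipping is inactive, the gradient of the objective is

$$\frac1B\sum_kA_kQ_k\Big(\frac{\xi_k}{\tau}-\frac{\Delta_k}{\tau^2}\Big)\nabla_\theta N_\theta(c_k). \tag{12}$$

We claim that on $\mathcal E$, for large $T$, every gradient used has norm at most $8\Xi^2/\tau$. If this holds for all previous steps, the parameters have moved by $O(T^{1/3}\Xi^2)\le T$, so (11) applies. Then $\Delta_k=O(\gamma\Xi^2)$ and $Q_k=1+O(\gamma\Xi^3)$. For large $T$, clipping is inactive, $Q_k\le2$, and $|\Delta_k|\le\tau\Xi$. Now (12) gives the bound for the next step.

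The output-layer part of (12) shows that on $\mathcal E$

$$w_{t+1}=w_t+J\gamma(g_t+e_t),\qquad g_t=\frac1{B\tau}\sum_kA_k\xi_k\Psi_0(c_k),\qquad\|e_t\|=O(\gamma\Xi^5).$$

Moreover, $\|w_t\|$ and $\|w_t-w^\circ\|$ are at most a deterministic $\bar w=O(T^{1/3}\Xi^2)$.

**Step 4: Online gradient ascent.** Expanding $\|w_{t+1}-w^\circ\|^2$ and telescoping gives, on $\mathcal E$,

$$\sum_t\langle g_t,w^\circ-w_t\rangle\le\frac{\|w^\circ\|^2}{2J\gamma}+\frac{J\gamma}{2}\sum_t\|g_t+e_t\|^2+\bar w\sum_t\|e_t\|=O(T^{2/3}\Xi^7)=o(T).$$

Since $\mathbb E_t\|g_t\|^2=O(1)$, the martingale

$$\sum_t\mathbf 1\{\|w_t-w^\circ\|\le\bar w\}\,\langle\mathbb E_tg_t-g_t,\,w^\circ-w_t\rangle$$

has $L^2$ norm $O(\sqrt T\,\bar w)=o(T)$. On $\mathcal E$, all its indicators equal one. Therefore

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_t\langle\mathbb E_tg_t,w^\circ-w_t\rangle\Big]\le o(T). \tag{13}$$

**Step 5: From gradients to regret.** The expected penalized profit is Lipschitz in the raw action $\tilde y$. Its derivative $\psi_t(\tilde y,c)$ equals $\phi^{\sigma^t}(\tilde y)-c$ inside $K$, equals $L$ below $K$, and equals $-L$ above $K$. The remaining terms of $A$ do not depend on $\xi$. Gaussian integration by parts gives

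$$\mathbb E_tg_t=\mathbb E_t[\psi_t(\tilde Y,c)\Psi_0(c)].$$

Since $|\phi^{\sigma^t}-c|\le L$ and $y^*(c)\in K$, in each of the three regions

$$(\phi^{\sigma^t}(Y)-c)(y^*(c)-Y)\le\psi_t(\tilde Y,c)(y^*(c)-\tilde Y).$$

We decompose the last factor as

$$y^*-\tilde Y=\langle w^\circ-w_t,\Psi_0\rangle+\big(y^*-\langle w^\circ,\Psi_0\rangle\big)+\langle w_t,\Psi_0-\Psi_{\theta_t}\rangle-\tau\xi .$$

Using $|\psi_t|\le L$ and (11), we obtain on $\mathcal E$

$$\Lambda_t\le\langle\mathbb E_tg_t,w^\circ-w_t\rangle+L\|y^*-\langle w^\circ,\Psi_0\rangle\|_{L^1(\mu)}+L\bar w/T+L\tau .$$

Outside $\mathcal E$, we use $\Lambda_t\le L\bar y$. By (10) and (13), the iterated upper limit in the lemma is at most $L\delta+L\tau$. Since $\delta$ was arbitrary, the lemma follows. ∎
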